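\documentclass[conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathsf P}
\newcommand{\U}{\mathsf U}

\begin{document}

\title{On the Reliability Function of Random Access with Early Termination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stopping a collision resolution early keeps delivered updates fresh, but loses packets. We ask how small the loss rate can be, over all protocols, when Poisson traffic of $\lambda$ packets per slot shares a collision channel with error-free feedback and each packet is dropped after $d$ slots. If the feedback reports the number of transmitters, we find the optimal decay exponent in $d$ for every $\lambda<1$. It is one bit per slot up to $\lambda=\ln 2$, and equals that of a centralized queue beyond this load. If the feedback is ternary and acknowledgments echo the header of the decoded packet, the exponent is again exactly one on an interval of low loads ($\lambda\le10^{-6}$ in our proof). With this feedback no nested protocol, such as a gated tree algorithm with any termination rule, reaches that value at any positive load. For plain ternary feedback, the exponent is positive below capacity and tends to one as $\lambda\to0$. In the two regimes where we show it to equal one, a deadline of $\gamma\log_2\U$ slots raises the minimum average age of information of $\U$ terminals by $\U^{1-\gamma+o(1)}$ if $0<\gamma<1$, and by $O(\log\U)$ if $\gamma>1$.
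\end{abstract}

\section{Introduction}

Age of information (AoI) measures how old the latest update held by a monitor is \cite{Yates}. When $\U$ devices generate updates at random, at a total rate of $\lambda$ per slot, the average AoI is at least about $\U/\lambda$, and stabilized ALOHA attains this to first order for $\lambda<1/e$ \cite{Chen}. Losses are expensive under such sporadic traffic, as the next update of the same device is of order $\U$ slots away.

Tree algorithms \cite{Capetanakis,TM,Massey} avoid losses by splitting colliding users until each transmits alone. Their theory has mostly been concerned with throughput. With ternary feedback, first-come first-served (FCFS) splitting carries $0.487$ packets per slot and the capacity is unknown \cite{Gallager}. If the number of transmitters is fed back, the capacity is one \cite{Pippenger,Ruszinko}. Munari and Stefanovi\'c \cite{MS} recently analyzed the AoI of the gated Capetanakis-Tsybakov-Mikhailov algorithm with early termination (CTM-ET), which drops the packets still unresolved after a fixed number of slots. They quantified the resulting trade-off between reliability and timeliness for this scheme.

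This leaves open which part of the trade-off is imposed by the channel and which by the algorithm. Specific splitting algorithms have been studied under deadlines, e.g., in \cite{Panwar}, and deadlines with adversarial arrivals in \cite{Agrawal}. For a fixed group of users, optimal two-party protocols \cite{Wang} and error exponents of symmetry breaking \cite{Zhang} are available. In a stream of traffic, however, each long contention delays the following ones. To our knowledge, the best exponent of the loss rate in the deadline, or \emph{reliability function}, has not been determined for such a stream at any load between zero and capacity.

We determine it here for Poisson traffic and error-free feedback in two settings, in which a terminal may repeat a delivered packet as a signal. With multiplicity feedback we obtain it for all $\lambda<1$, and find that decentralization costs nothing in the exponent exactly when $\lambda\ge\ln2$. With ternary feedback and acknowledgments that echo the packet header, we show that it equals one bit per slot for $\lambda\le10^{-6}$. This needs a new kind of algorithm, since we prove that protocols which only split nested sets of users fall short at every positive load. Our scheme places each user in two independent trees and lets a delivery in one tree isolate a user in the other. The idea is borrowed from coded random access \cite{Liva}, and in particular from coded splitting trees \cite{Sorensen}, but we use it without interference cancellation. Where the exponent is one, we also obtain the shortest deadline compatible with nearly ideal AoI. For plain ternary feedback we prove bounds that meet only as $\lambda\to0$.

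\section{System Model}

We consider a slotted collision channel, on which a packet is decoded if and only if it is sent alone. At the start of each slot an independent Poisson number of packets with mean $\lambda>0$ is generated, each at its own terminal. A finite population is treated in Sec.~\ref{sec:results}. The \emph{label} of a packet consists of its time stamp and of a sequence of private fair bits. All terminals follow the feedback, which is immediate, error-free and of one of three types:
\begin{itemize}
\item \emph{ternary}: the slot was idle, a singleton or a collision;
\item \emph{echo}: ternary, plus the label of the packet in a singleton;
\item \emph{multiplicity}: the number of packets sent in the slot.
\end{itemize}

A \emph{protocol with deadline $d$} selects for each slot a measurable set of \emph{enabled} labels, based on past feedback and common randomness. The packets with enabled labels are sent. A label with stamp $t$ can be enabled only in slots $t,\dots,t+d-1$, after which it \emph{expires}. A packet that is never sent alone is lost. A delivered packet may be sent again before it expires.

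A label is \emph{cleared} once it has been enabled in an idle or singleton slot. We call a protocol \emph{nested} if it never enables cleared labels and if, after the labels cleared or expired so far are removed, each newly enabled set contains, lies within, or is disjoint from each earlier one. Tree algorithms with gated or windowed access are nested for any branching factor, splitting bias and termination rule. So is FCFS splitting, which always enables an initial segment of the remaining labels.

The loss rate of a protocol is the limit superior, as $t\to\infty$, of the mean number of lost packets with stamp at most $t$, divided by $\lambda t$. With $\varepsilon^*(\lambda,d)$ its infimum over all protocols, the reliability function is
\begin{equation}
E(\lambda)=\lim_{d\to\infty}-\frac1d\log\varepsilon^*(\lambda,d).
\end{equation}
Lower bounds on $E$ refer to the limit inferior and upper bounds to the limit superior, so an equality includes existence of the limit.

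Two benchmarks will be used. The \emph{capacity} $C\le1$ of a feedback type is the supremum of $v/t$ over all $t$ and all rules that, in $t$ slots, deliver on average $v$ packets out of a Poisson batch of any finite mean. The rest of the batch may be dropped. Further, for $0<x<1$ let $\zeta(x)$ be the root larger than one of
\begin{equation}
x(\zeta-1)=\ln\zeta,\label{eq:zeta}
\end{equation}
and put $q(x)=\log\zeta(x)$. By concavity of the logarithm, $x\zeta(x)>1$, and $x(z-1)<\ln z$ exactly for $1<z<\zeta(x)$. The function $q$ is decreasing, with $q(\ln2)=1$.

\emph{Notation:} $\log$ is to base two and $H$ is the binary entropy function. We write $p(y)$ for the number of partitions of the integer $y$, whose generating function
\[
\mathcal P(x)=\sum\nolimits_{y\ge0}p(y)x^y=\prod\nolimits_{i\ge1}(1-x^i)^{-1}
\]
is finite for $0\le x<1$.

\section{Preliminaries}

A collision resolution algorithm (CRA) delivers a batch of $K$ packets in a random number $T$ of slots, and its end is known from the feedback. We turn it into a protocol by gating with a fixed period $B$. Batch $b$ consists of the packets stamped in $((b-1)B,bB]$ and is released after slot $bB$. Batches are served in order. The service of batch $b$ is terminated after slot $(b-1)B+d$ at the latest, so that no expired packet is sent. The usual effective-bandwidth argument \cite{Chang} gives the following.

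\begin{lemma}\label{lem:gate}
Let $z>1$ and let $K$ be Poisson with mean $\lambda B$. If $\varphi:=z^{-B}\E[z^T]<1$ and $\E[Kz^T]<\infty$, the loss rate is $O(z^{-d})$.
\end{lemma}
\begin{IEEEproof}
Let $W_b$ be the wait of batch $b$ after its release, and $T_b$ its service time without termination. Then $W_1=0$, $W_b$ is independent of batch $b$, and $W_{b+1}\le\max\{0,W_b+T_b-B\}$. Hence
\begin{equation}
\E[z^{W_{b+1}}]\le1+\varphi\,\E[z^{W_b}],\label{eq:wait}
\end{equation}
so that $\E[z^{W_b}]\le1/(1-\varphi)$. Packets are lost only if $W_b+T_b>d-B$. The mean loss per batch is therefore at most $z^{B-d}\E[Kz^T]/(1-\varphi)$.
\end{IEEEproof}

Our CRAs use two kinds of slots. In a \emph{poll} of a set of terminals, its \emph{active} members transmit, and a terminal that is alone \emph{leaves}, i.e., stops being active. In a \emph{signalling} slot only the feedback is used, and nobody leaves.

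\begin{lemma}\label{lem:basic}
For each $z\in(1,2)$ there are a CRA with ternary feedback and a constant $Q=Q(z)\ge1$ such that $\E[z^T\mid K=k]\le zQ^k$ for all $k$.
\end{lemma}
\begin{IEEEproof}
Choose an integer $a$ with $z^{a+1}2^{-a}\le1/2$. Poll the batch. If it collides, it forms a group. Each member of a group draws a string of $a$ bits. The smallest string drawn is found in $a$ signalling slots: in each, the members whose string begins with the known prefix followed by $0$ transmit. In one more signalling slot, the members with any other string transmit. If this slot is idle, the attempt is repeated with new bits. Otherwise all $2^a$ strings are polled, and each collision forms a new group.

An attempt fails with probability at most $2^{-a}$. Given the past, the time $T'$ needed to split a group thus satisfies $\E[z^{T'}]\le2z^{2^a+a+1}=:Q$. There are fewer than $k$ splits when $k\ge1$.
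\end{IEEEproof}

The next result is the counting argument behind \cite{Pippenger}.

\begin{lemma}\label{lem:weigh}
Fix an integer $R$. For large $m$ there are $\lceil m/\sqrt{\log m}\rceil$ subsets of $\{1,\dots,Rm\}$ such that any vector of $Rm$ nonnegative integers with total $m$ is determined by its sums over these subsets.
\end{lemma}
\begin{IEEEproof}
Draw the subsets uniformly and independently. Among the differences of two such vectors, at most $\binom{Rm}{w}\binom{2m}{w}2^w$ have $w\ge1$ nonzero entries. By the Littlewood-Offord bound \cite{Erdos}, each sums to zero on a random subset with probability at most $2^{-w}\binom{w}{\lfloor w/2\rfloor}\le\min\{1/2,w^{-1/2}\}$. Use the value $1/2$ for the $2^{O(m\log\log m/\log m)}$ differences with $w\le m/\log m$, and $w^{-1/2}$ for the remaining $2^{O(m)}$. The mean number of differences that vanish on all subsets then tends to zero.
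\end{IEEEproof}

\section{Reliability Function Characterization}

We first identify two causes of loss that no protocol can avoid. We then show when they are the only relevant ones.

\subsection{General bounds}

\begin{theorem}\label{th:general}
For each of the three feedback types,
\begin{equation}
\varepsilon^*(\lambda,d)\ge\max\{\lambda e^{-\lambda}2^{-d},\,1-C/\lambda\}.\label{eq:finite}
\end{equation}
Moreover, for $\lambda<C$,
\begin{equation}
0<E(\lambda)\le\min\{1,\,C\,q(\lambda/C)\},\label{eq:conv}
\end{equation}
and $E(\lambda)\to1$ as $\lambda\to0$.
\end{theorem}
\begin{IEEEproof}
\emph{Two packets.} We use the standard symmetry argument, cf.~\cite{Zhang}. Condition on exactly two packets being generated in a given slot, on all other packets, and on the common randomness. Let $w(\omega)\in\{0,1\}^d$ be the transmission pattern of the two when both hold label $\omega$. If they hold labels with $w(\omega)=w(\omega')$, induction over the slots shows that the feedback is unchanged and both follow this pattern. Neither is then ever alone. The labels are i.i.d., so this has probability $\sum_w\pr(w)^2\ge2^{-d}$. The first bound in \eqref{eq:finite} follows.

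\emph{Overload.} Call the packets stamped in $s$ consecutive slots a \emph{block}. Given all other packets, a protocol acts on a block as a rule of fewer than $s+d$ slots for a Poisson batch. Indeed, the stamps can be drawn from private bits, and the effect of the other packets on the feedback can be simulated. At most $C(s+d)$ packets of the block are thus delivered on average, whatever its Poisson rate. Letting $s\to\infty$ completes \eqref{eq:finite}.

Now let $\lambda<C$, $\zeta=\zeta(\lambda/C)$ and $\lambda'=\lambda\zeta>C$. For $\eta>0$ take $s=\lceil(1+\eta)Cd/(\lambda'-C)\rceil$. If the block has rate $\lambda'$, its number of losses has mean at least $\eta Cd$ and second moment $O(d^2)$. So, with probability bounded away from zero, a packet is lost and the block size $N$ is at most $\lambda's+d^{2/3}$. Since $\lambda'-\lambda=C\ln\zeta$, the likelihood ratio of rate $\lambda$ to rate $\lambda'$ on this event is
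\[
e^{(\lambda'-\lambda)s}\zeta^{-N}\ge\zeta^{-(1+\eta)Cd-o(d)}.
\]
This holds for every block, and $\eta\to0$ gives the upper bound in \eqref{eq:conv}.

\emph{Positivity.} Take a $t$-slot rule that delivers on average $v>\lambda t$ packets from a Poisson batch of mean $\mu$, and put $\beta=1-v/\mu$. We divide batches into small groups, as in \cite{Cidon}, and recycle what the rule drops. In stage $i=0,\dots,I-1$, the undelivered packets are spread uniformly over $\lceil\lambda B\beta^i/\mu\rceil$ groups, and the rule is run on each group with new random bits. The CRA of Lemma~\ref{lem:basic} for $z=3/2$ serves the rest, in a mean time at most linear in their number.

Let $B\to\infty$. By induction on $i$ and the law of large numbers, the group sizes are asymptotically Poisson with mean $\mu$, and $\lambda B\beta^i+o(B)$ packets enter stage $i$, in probability and in mean. Hence $\E[T]\le B(\lambda t/v+O(\beta^I))+o(B)<B$ for large $I$ and $B$. As $\E[(1+K)z^T]$ is finite for $z\le3/2$, Lemma~\ref{lem:gate} applies for some $z>1$.

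\emph{Low load.} For any $z\in(1,2)$ and $B=2$, Lemma~\ref{lem:basic} gives $\E[z^T]\le ze^{2\lambda(Q-1)}$, which is below $z^2$ for small $\lambda$.
\end{IEEEproof}

\begin{remark}
A scheduler that sees all arrivals has exponent $q(\lambda)$. This follows from Lemma~\ref{lem:gate} with $B=1$ and $T=K$, and from the overload argument with $C=1$.
\end{remark}

\subsection{Multiplicity feedback}

\begin{theorem}\label{th:mult}
With multiplicity feedback,
\[
E(\lambda)=\begin{cases}1,&0<\lambda\le\ln2,\\ q(\lambda),&\ln2\le\lambda<1.\end{cases}
\]
\end{theorem}
\begin{IEEEproof}
The converse is \eqref{eq:conv}, whose proof remains valid with the upper bound $1$ in place of $C$. For achievability fix $1<z<\min\{2,\zeta(\lambda)\}$, and $\eta\in(0,1)$ with $\lambda(z^{1+\eta}-1)<\ln z$.

A first signalling slot reveals $K$, after which the number $m$ of active terminals is always known. While $m\ge m_0$, the following stage is repeated. Each active terminal picks one of $Rm$ cells, with $R=2^{12}$. The cell occupancies are found through Lemma~\ref{lem:weigh}, and the cells holding exactly one terminal are polled. For large $m_0$ this takes at most $\eta m/4$ signalling slots. Once $m<m_0$, Lemma~\ref{lem:basic} is used.

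Let $m'$ terminals remain after a stage. If $m'>m/2$, more than $m/4$ terminals, taken in a fixed order, picked a cell that was already occupied. This has probability at most $2^mR^{-m/4}=4^{-m}$. For large $m_0$, therefore,
\[
z^{\eta m/4}\,\E[z^{\eta m'}]\le z^{3\eta m/4}+4^{-m}z^{5\eta m/4}\le z^{\eta m}.
\]
With $J$ the number of signalling slots used in the stages so far, $z^{J+\eta m}$ is thus a supermartingale. The stages contain at most $K$ polls, so
\begin{equation}
\E[z^T\mid K=k]\le z^2Q^{m_0}z^{(1+\eta)k}.\label{eq:multmom}
\end{equation}
Hence $\E[z^T]\le z^2Q^{m_0}\exp(\lambda B(z^{1+\eta}-1))<z^B$ for large $B$, and Lemma~\ref{lem:gate} gives $E(\lambda)\ge\log z$.
\end{IEEEproof}

\subsection{Echo feedback}

If colliding pairs are separated one after the other, each contributes a factor of order $1/(2-z)$ to $\E[z^T]$. The load allowed by Lemma~\ref{lem:gate} then vanishes as $z\to2$. The CRA below makes the separation of one pair resolve many others, so that the divergent factor is paid once per batch.

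The algorithm has integer parameters $n$ and $h$, and uses two forests of $n$ infinite binary trees each. In each forest, independently, a terminal reads from its label a uniform root and a uniform path from that root. It belongs to the nodes on this path. A list of nodes is kept for each forest, and listed nodes can be marked.

\emph{Cleaning} is the following loop. While some listed node is marked, unmark it and poll it, and delete it from the list unless it collides. If a terminal leaves, mark the listed node of the other forest that contains it. This node is known from the echo.

In round $0$, all $2n$ roots are listed and marked, and the lists are cleaned. In round $j\ge1$, three steps are run for each forest in turn:
\begin{enumerate}
\item Poll the left child of every listed node.
\item Among the nodes whose left child collided, find those whose right child contains an active terminal. Call them \emph{branching}.
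\item Replace each listed node by its left child if that child collided, and by its right child otherwise. For a branching node, also list and mark the right child.
\end{enumerate}
Then every listed node whose parent contains a terminal that left in step 1, of either forest, is marked, and the lists are cleaned.

Step 2 uses signalling slots and binary-splitting group testing \cite{Hwang}, with $\ell=\lfloor j/2\rfloor$. The active terminals in the next $2^\ell$ candidate right children, or in all remaining ones, transmit together. If the slot is idle, these candidates are discarded. Otherwise the first nonempty one is located by bisection in at most $\ell$ slots, and the search resumes after it. With $c$ candidates and $g$ branching nodes, the step takes at most
\begin{equation}
1+c2^{-\ell}+(\ell+1)g\label{eq:gt}
\end{equation}
slots.

As soon as a round ends with fewer than $h$ nodes in the first list, the remaining active terminals are handed over to the CRA of Lemma~\ref{lem:basic}. For the analysis, let the rounds go on without hand-over. Denote by $A_j$ the set of terminals active after round $j$, and put $X=\sum_{j\ge0}|A_j|$.

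\begin{lemma}\label{lem:time}
After round $j$, each list consists of the depth-$j$ nodes of its forest that meet $A_j$, and each of them holds at least two terminals of $A_j$. For a batch of size $k$, the number of slots before the hand-over is at most $2n+(1+2/h)(X+10k)$.
\end{lemma}
\begin{IEEEproof}
Step 3 keeps every active terminal in a listed node, and cleaning deletes only nodes left without active terminals. Take a node listed at the end of a round. If it was ever marked, its last poll collided. No member left afterwards, as it would have been marked again. If it was never marked, no member of its parent left in step 1 and none of its own members left in cleaning. It is then either a left child that collided, or a right child with an idle sibling, which inherits all active members of its parent. The first claim follows by induction.

Fix a forest. Let $c_j\le k/2$ be the length of its list after round $j$, let $g_j$ be the number of branching nodes in round $j$, and set $f_j=|A_j|-2c_j\ge0$. A listed node with $m$ active members contributes $m-2$ to $f_{j-1}$. Its children contribute at most $m-2$ to $f_j$, and at most $m-3$ if it is branching. Thus $g_j\le f_{j-1}-f_j$, which gives
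\[
\sum\nolimits_{j\ge1}g_j\le k,\qquad\sum\nolimits_{j\ge1}jg_j\le\sum\nolimits_{j\ge0}f_j.
\]
Leave aside the term $1$ in \eqref{eq:gt}, and note that $\sum_{j\ge1}2^{-\lfloor j/2\rfloor}=3$. Steps 1 and 2, together with the polls due to marks made in step 3, cost at most
\begin{align*}
&\sum\nolimits_{j\ge1}\big[c_{j-1}(1+2^{-\lfloor j/2\rfloor})+(j/2+2)g_j\big]\\
&\qquad\le\sum\nolimits_{j\ge0}(c_j+f_j/2)+7k/2=(X+7k)/2
\end{align*}
slots per forest. The other marks are the $2n$ initial ones and at most three for each terminal that leaves. The total is at most $2n+X+10k$. The terms left aside add two slots per round $j\ge1$. Each such round run before the hand-over has at least $h$ polls in step 1, which accounts for the factor $1+2/h$.
\end{IEEEproof}

The next lemma is the key step. Its only factor that diverges as $y\to2$ does not depend on $k$.

\begin{lemma}\label{lem:part}
For $1\le y<2$ and all $k$,
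\[
\E[y^X\mid K=k]\le\mathcal P(y/2)\,e^{n/2}\,k!\,(4e^3/n)^k.
\]
\end{lemma}
\begin{IEEEproof}
Let $j_0\ge0$ be the least integer with $n':=n2^{j_0}\ge k$, so that $n'\le n+2k$. For a terminal $u$, let $\sigma(u)$ be the number of indices $j>j_0$ with $u\in A_j$. It is almost surely finite by Lemma~\ref{lem:time}, since the paths are distinct. Let $r_i$ count the terminals with $\sigma(u)=i$, and put $Y=\sum_iir_i$. Then $X\le(j_0+1)k+Y$.

Fix a possible value of the function $\sigma$. By Lemma~\ref{lem:time}, it can occur only if the following event holds in both forests: every $u$ with $\sigma(u)=i\ge1$ shares its node at depth $j_0+i$ with another terminal $u'$ having $\sigma(u')\ge i$. For fixed $\sigma$, each of the two events depends only on the paths in its own forest. They are therefore independent.

In one forest, reveal the paths one by one, in order of decreasing $\sigma$. The $r=r_i$ terminals with $\sigma(u)=i$ fall uniformly on $N=n'2^i$ nodes. In each node that they newly occupy, pair up the first two of them. On the event considered, every unpaired terminal falls on a node occupied before its turn, which has conditional probability at most $k/N$. There are at most $\binom r{2a}r^a$ ways to choose $a$ disjoint pairs. Given the earlier paths, the requirement on these $r$ terminals thus has probability at most
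\[
\sum_a\binom r{2a}\Big(\frac rN\Big)^a\Big(\frac kN\Big)^{r-2a}\le\Big(\sqrt{\frac rN}+\frac kN\Big)^r.
\]
Since $k\le n'$, the square of the right side is at most $[2(r+k2^{-i})/N]^r$.

There are $k!/\prod_ir_i!$ functions $\sigma$ with a given profile $(r_i)_{i\ge0}$. Using $x^r/r!\le e^x$, the probability of the profile is at most
\begin{align*}
&k!\Big(\frac2{n'}\Big)^k2^{-Y}\,\frac{(n'/2)^{r_0}}{r_0!}\prod_{i\ge1}\frac{(r_i+k2^{-i})^{r_i}}{r_i!}\\
&\quad\le k!\Big(\frac2{n'}\Big)^k2^{-Y}e^{n'/2+2k}\le k!\Big(\frac{2e^3}{n'}\Big)^ke^{n/2}\,2^{-Y}.
\end{align*}
A profile is determined by a partition of the integer $Y$, so at most $p(Y)$ profiles share a given $Y$. Multiply by $y^Y$, sum over the profiles, and use $y^{(j_0+1)k}\le(2n'/n)^k$.
\end{IEEEproof}

\begin{theorem}\label{th:echo}
With echo feedback, $E(\lambda)=1$ for all $0<\lambda\le10^{-6}$.
\end{theorem}
\begin{IEEEproof}
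The converse is \eqref{eq:finite}. Fix $z\in(\sqrt e,2)$. Choose $h$ so that $\alpha=1+2/h$ satisfies $y:=z^{\alpha^2}<2$, and let $\alpha'=\alpha/(\alpha-1)$. Put $n=\lceil2^{18}\lambda B\rceil$, with $B$ large enough that $n\ge hQ^{\alpha'}$. Condition on $K=k$.

The $M$ terminals handed over descend from fewer than $h$ roots of the first forest. Summing over all sets of $h$ roots gives
\[
\E[Q^{\alpha'M}]\le n^h(1+hQ^{\alpha'}/n)^k\le n^h2^k.
\]
By Lemmas~\ref{lem:basic} and \ref{lem:time} and H\"older's inequality,
\[
\E[z^T]\le z^{2n+1}\,\E[y^{X+10k}]^{1/\alpha}\,\E[Q^{\alpha'M}]^{1/\alpha'}.
\]
Both expectations are at least one, so the outer exponents can be dropped. Lemma~\ref{lem:part} and $e^{n/2}\le z^n$ then yield
\begin{equation}
\E[z^T\mid K=k]\le\mathcal P(y/2)\,n^hz^{3n+1}\,k!\,(2^{13}e^3/n)^k.\label{eq:echomom}
\end{equation}
Now $\pr(K=k)\le(\lambda B)^k/k!$ and $2^{13}e^3\lambda B/n\le e^3/32<2/3$. It follows that $\E[Kz^T]$ is finite and that $\E[z^T]=O(n^hz^{3n})$ as $B\to\infty$. Since $3n\le0.79B+3$, Lemma~\ref{lem:gate} applies for large $B$. Finally, let $z\to2$.
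\end{IEEEproof}

\begin{remark}
The echo needs to carry only the two roots and the first $d$ steps of each path. Repeating delivered packets can also be avoided here. Their labels are public, so all terminals can compute the feedback that the repetitions would have caused.
\end{remark}

\subsection{Nested protocols}

We now show that Theorem~\ref{th:echo} cannot be obtained by tuning a tree algorithm. The reason is that a nested protocol works on one pair at a time, and a long blockage can be shared among several pairs in exponentially many ways.

\begin{theorem}\label{th:nested}
With ternary or echo feedback, for every $\lambda>0$ there is $c(\lambda)>0$ such that, for all large $d$, every nested protocol with deadline $d$ has loss rate at least $2^{-(1-c(\lambda))d}$.
\end{theorem}
\begin{IEEEproof}
Fix $\delta\in(0,1/4)$. Put $\kappa=\delta\log\frac1{2\delta}<\frac12$ and $s=\lceil20\delta d\rceil$. Take a block of $s$ stamps, and condition on all other packets and on the common randomness. The block is a Poisson process of intensity $\lambda$ on a label set $\Omega$ of measure $|\Omega|=s$. None of its labels expires during the $d$ slots that begin with its first stamp.

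\emph{Scenarios.} For these slots we draw a random scenario. It keeps a set of \emph{settled} labels, on which the packets have been specified. It also keeps disjoint sets of unsettled labels, called \emph{cores}, each meant to hold two packets. Initially nothing is settled and there is no core.

Let $S\subseteq\Omega$ be the set of unsettled labels enabled in the current slot. The rules below settle every cleared label of $\Omega$, and each core is the unsettled part in $\Omega$ of an earlier enabled set. As the protocol is nested, $S$ contains a core, lies within one, or misses all of them. In the first case the slot is a collision and nothing changes. Otherwise, call the step \emph{fine} if $S$ lies in a core $V$ with $|V|<1$, and set $x=|S|/|V|$. Call it \emph{coarse} in the remaining cases, and set $x=\min\{1,|S|\}$.

With probability $4\delta x(1-x)$, a fine step is a \emph{release}. One packet is then placed uniformly in $S$ and one in $V\setminus S$, and $V$ is settled and ceases to be a core. A step without release has one of two outcomes:
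\begin{itemize}
\item With probability $x$, the slot is a collision and $S$ becomes a core. It replaces the core containing it. If there is none, we say that a core is \emph{opened}.
\item With probability $1-x$, $S$ is settled with no packets, and is removed from the core containing it, if any.
\end{itemize}
Once $s$ cores have been opened, we use $x=0$ whenever $S$ misses all cores. In all cases the feedback is determined by the scenario and the packets outside the block.

\emph{A core survives.} A step is a release with probability at most $\delta$, so there are at most $2\delta d$ releases with probability $1-o(1)$. On this event, a core survives if more than $2\delta d$ are opened.

Consider the scenario until the number of opened cores exceeds $2\delta d$. Fine steps settle measure at most one per opened core. A coarse step with $x=1$ settles nothing. One with $x<1$ settles mean measure $x(1-x)$, and with the larger probability $x$ it produces a core of measure below one. A coarse step can do so at most once per opened core. The mean measure settled is hence at most $4\delta d+2$. By Markov's inequality, it exceeds $s-1$ with probability at most $1/5+o(1)$. If no core is left after slot $d$ but an unsettled set of measure one is, we make that set a core. With probability at least $4/5-o(1)$, the scenario then ends with a core.

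\emph{Change of measure.} Associate with a scenario the event that the block consists exactly of the released packets and of two packets in each final core. On this event the protocol runs as in the scenario, and no packet of a final core has been delivered. The packets determine the scenario, so these events are disjoint. Define
\[
\Psi=\prod_{\text{cores}}\min\{1,|V|\}^2\prod_{\text{releases}}2|S|\,|V\setminus S|,
\]
and let $\Pi$ be the product of the probabilities of the outcomes drawn. Consider the ratio of the true probability of the event to the probability of the scenario, both as densities in the released labels. At most $s+1$ cores are opened, so this ratio is at least $e^{-\lambda s}\min\{1,\lambda^2/2\}^{s+1}\Psi/\Pi$.

The two outcomes and a release multiply $\Psi$ by at least $x^2$, $(1-x)^2$ and $2x(1-x)$, respectively. Hence $\log(\Psi/\Pi)\ge\sum_{t\le d}\xi_t$, where $\xi_t$ equals $\log x$, $\log(1-x)$ or $\log\frac1{2\delta}$ in these three cases, and is zero if $S$ contains a core. Recall that
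\[
H(x)\le2\sqrt{x(1-x)}\le\tfrac12+2x(1-x).
\]
In a fine step, the conditional mean of $\xi_t$ is thus at least $-H(x)+4\kappa x(1-x)\ge\kappa-1$. In a coarse step it is at least $\kappa-1-2x(1-x)$.

The sum of $x(1-x)$ over the coarse steps has mean at most $s$, since no more than this measure can be settled. It is therefore at most $4s$ with probability at least $3/4$. The conditional variances of the $\xi_t$ are bounded. By Chebyshev's inequality, $\sum_t\xi_t\ge(\kappa-1)d-8s-d^{2/3}$ with probability at least $3/4-o(1)$.

For large $d$, this bound holds and a core survives with probability above $1/2$. The two packets of a surviving core have i.i.d.\ labels and fewer than $s$ slots left. By the first argument in the proof of Theorem~\ref{th:general}, both are lost with conditional probability at least $2^{-s}$. Every block hence suffers a loss with probability at least
\[
2^{-(1-\kappa+a\delta)d-o(d)},
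\]
where $a$ depends only on $\lambda$ and the $o(d)$ term is uniform over protocols. Choosing $\delta$ with $\log\frac1{2\delta}>a$ completes the proof.
\end{IEEEproof}

\section{Results and Discussion}\label{sec:results}

Theorem~\ref{th:mult} shows two regimes under multiplicity feedback. Up to $\lambda=\ln2\approx0.693$, the exponent is set by two terminals that keep making the same choices, and it does not depend on the load. Above this point it is set by bursts of traffic, which no scheduler could serve in time either. For instance, $E(0.8)\approx0.62$ and $E(0.9)\approx0.30$. Theorem~\ref{th:general} adds that dropping packets brings no throughput gain under any of the three feedback types. The capacity $C$ was defined with unrestricted dropping, and yet every load below it can be carried with exponentially small loss.

CTM-ET stays well below these limits even in light traffic. Take three packets generated in the same slot. With probability $2^{-j-2}$, two given ones retransmit first and agree in their first $j$ coin flips, while the third defers. The third then waits for a subtree of at least $2j+1$ slots. If contentions are cut after $L_{\mathsf m}$ slots, the loss rate is therefore $\Omega(2^{-L_{\mathsf m}/2})$. The exponent is at most $1/2$, whereas the optimum with the same ternary feedback tends to one as $\lambda\to0$.

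We finally return to the traffic model of \cite{MS}, in which each of $\U$ terminals generates a packet in each slot with probability $\rho=\lambda/\U$. Terminals may use their identities and their own history, but send only unexpired packets. The AoI of a terminal is the time since the generation of its newest delivered packet. Let $\Delta^*(d)$ be the infimum of its expectation, averaged over time and terminals, among protocols with deadline $d$. Immediate delivery of all packets would give $\Delta_0=\U/\lambda+O(1)$.

\begin{corollary}
Assume multiplicity feedback and $\lambda\le\ln2$, or echo feedback and $\lambda\le10^{-6}$. For $d=\lfloor\gamma\log\U\rfloor$ and $\U\to\infty$,
\[
\Delta^*(d)-\Delta_0=\begin{cases}\U^{1-\gamma+o(1)},&0<\gamma<1,\\ O(\log\U),&\gamma>1.\end{cases}
\]
\end{corollary}
\begin{IEEEproof}
For the upper bound, fix $z\in(\sqrt e,2)$ and use the protocols above, with each terminal contributing only its newest packet to a batch. Condition on the generation times of a reference terminal. A batch then consists of a binomial number $K'$ of other packets and possibly one more. We have $\E[x^{K'}]\le e^{\lambda B(x-1)}$ for $x\ge1$, and $\pr(K'=k)\le(\lambda B)^k/k!$. Thus \eqref{eq:multmom} or \eqref{eq:echomom} gives \eqref{eq:wait} for some $B$ and $\varphi<1$ that do not depend on $\U$.

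At a given time, let $b_1>b_2>\cdots$ index the batches past their termination time to which the reference terminal contributed. Extend its generation process to negative times, counting those packets as delivered. The gaps $G_m=b_m-b_{m+1}$ are i.i.d.\ geometric, with $B\,\E[G_m]=\U/\lambda+O(1)$. Waits never exceed $d$. Given the generation times and the evolution up to batch $b_{m+1}$, \eqref{eq:wait} therefore shows that batch $b_m$ is cut short with probability at most $\theta_m=a(z^{-d}+\varphi^{G_m})$, for a constant $a$. The gap $G_m$ adds to the age only if $b_1,\dots,b_m$ are all cut short. The mean age is hence at most
\[
\U/\lambda+O(d)+B\,\E[G_1\theta_1]\sum\nolimits_{m\ge0}\E[\theta_1]^m.
\]
As $\E[G_1\varphi^{G_1}]=O(1/\U)$, this is $\Delta_0+O(d+\U z^{-d})$. Taking $z$ close to $2$ gives both upper bounds.

For the lower bound let $\gamma<1$, and fix a slot $t>\U$. Condition on all random bits and on all generations outside slot $t$. Let $D$ be the set of terminals that generate nothing in the $\U$ slots before and the $\U$ slots after $t$, so that $\E|D|=\Omega(\U)$. For $u\in D$, let $w(u)\in\{0,1\}^d$ be its transmission pattern if it alone generates in slot $t$ and an extra transmitter copies its actions. At least $|D|^22^{-d}-|D|$ ordered pairs of distinct terminals in $D$ have equal patterns. Each pair is the exact set of terminals generating in slot $t$ with probability $\Omega(\U^{-2})$, and both packets are then lost.

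By Jensen's inequality and $2^d=o(\U)$, such a loss has probability $\Omega(2^{-d})$ in each slot. It keeps the age of a terminal at least $\U$ above its ideal value for $\U$ slots, and these periods are disjoint for a given terminal. Averaging over the $\U$ terminals gives $\Delta^*(d)-\Delta_0=\Omega(\U2^{-d})$.
\end{IEEEproof}

In these regimes, $\log\U$ slots is thus, to first order, the earliest termination that does not inflate the AoI by a power of $\U$. All the constructions are asymptotic. Their gating period grows as $z$ approaches its limit, and we claim no gain at short deadlines. The constant $10^{-6}$ comes from crude estimates. By \eqref{eq:finite} and \eqref{eq:conv}, the interval on which $E=1$ cannot extend beyond $\ln2/(2^{1/C}-1)$.

\section{Conclusions}

We studied the best trade-off between loss rate and deadline for Poisson traffic on a collision channel. The optimal exponent was found for all loads below one with multiplicity feedback, and for an interval of low loads with echo feedback, where nested protocols are strictly suboptimal. Where this exponent equals one, it also fixes the AoI cost of early termination in a large population. The exact exponent remains open for echo feedback at higher loads, and for plain ternary feedback at every load between zero and capacity.

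\end{document}
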